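\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,float,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{approach}{Approach}

\begin{document}
\title{Solving smooth min-max problems with a mixed oracle by learning the coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study smooth strongly convex--strongly concave problems in which gradients are available for the outer block of variables, but only function values for the inner block, of dimension $n$. Let $\kappa_x,\kappa_y$ be the condition numbers of the blocks and $\gamma$ the normalized coupling constant. In high dimension, the known methods use at least $n(\sqrt{\kappa_y}+\gamma)$ oracle calls, which is $n$ times a first-order lower bound. We go below this number by using outer gradients to learn the coupling. For $n\ge\kappa_x^{5/6}$ our method makes $\tO(n\kappa_x^{5/12}\kappa_y^{1/2})$ calls in total, and $\gamma$ enters only through logarithms. With a single condition number $\kappa$, the total drops from $\tO(n\kappa)$ to $\tO(n\kappa^{11/12})$. We also show that, at the price of more gradients, $\tO(n\sqrt{\kappa_y})$ function values suffice. This is optimal up to logarithms when $n\ge\sqrt{\kappa_y}$.
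\end{abstract}

\section{Introduction}
This paper is about saddle-point problems $\min_x\max_y f(x,y)$ with a mixed oracle: a method may ask for the partial gradient $\nabla_xf$ or for the value of $f$, but not for $\nabla_yf$. The model describes, for instance, training against an adversary who sees the trained system as a black box. We treat the strongly convex--strongly concave case and write
\[
n=\dim y,\qquad \kappa_x=\frac{L_{xx}}{\mu_x},\qquad \kappa_y=\frac{L_{yy}}{\mu_y},\qquad \gamma=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}} .
\]

Mixed oracles for saddle-point problems appear in \cite{sadiev}. Our starting point is the accelerated method of Gladin et al.\ \cite[Section 3.2]{gladin}. Their main theorem states the bounds in the first row of Table~\ref{tab}. The first-order theory \cite{zhz,ljj,wangli,kovalev} has since been completed: by Podlipnova et al.\ \cite{podlipnova}, the optimal number of full gradients in high dimension is of order
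\[
K_*=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\gamma+\gamma^{1/2}(\kappa_x\kappa_y)^{1/4}.
\]
Finite differences turn this into $\tO(nK_*)$ function values. Counting the partial gradients separately \cite{nguyen} does not remove the term $\gamma$, and methods such as \cite[Section 3.1]{gladin} and \cite{fomin} need one block to be small. Thus all high-dimensional bounds that we know contain $n(\sqrt{\kappa_y}+\gamma)$ function values. Dorn et al.\ \cite{dorn} prove that $\Omega(n\min\{n,\sqrt{\kappa_y}\})$ values are necessary, and they ask how the two budgets interact.

We show that the term $n\gamma$ is not necessary, even if the calls to both oracles are added together. Put
\begin{equation}\label{chi}
\chi=\max\bigl\{1,\ \min\{\kappa_x,\ \gamma^2/\kappa_y\}\bigr\}.
\end{equation}
The bounds above are at least $n\sqrt{\kappa_y}\,\chi^{1/2}$, and they grow without limit with $\gamma$. Our main result, Theorem~\ref{th2}, gives a total of $\tO(n\sqrt{\kappa_y}\,\chi^{5/12})$ for $n\ge\kappa_x$. It spends more gradients than \cite{gladin} and saves a larger number of values. Theorem~\ref{th1} improves both counts of \cite{gladin} at once when $\gamma\gg n+\sqrt{\kappa_x\kappa_y}$. Theorem~\ref{th3} attains the lower bound of \cite{dorn} for $n\ge\sqrt{\kappa_y}$. We do not prove a matching lower bound for the total, and the exponent $5/12$ may not be optimal.

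Two ideas give these results. First, $\tO(n)$ outer gradients reveal a bilinear function whose removal leaves a coupling of size $\tO(\sqrt{\kappa_x\kappa_y})$. Second, the remaining nonlinear coupling can be tracked with far fewer than $n$ values per step. We make the error of the estimate of $\nabla_yf$ Gaussian with a prescribed variance. The iterates then move quickly, but their \emph{law} moves slowly, so full inner gradients are rarely needed. Convexity in $x$ shows that a second learned matrix predicts most of the fast fluctuation.

Several ingredients are borrowed. The outer loop is Catalyst \cite{catalyst}, used for saddle points as in \cite{ljj,wangli,gladin}. Gradient snapshots come from SVRG \cite{svrg}, reusing second-order information is in the spirit of \cite{lazy}, and vanishing anchors are standard \cite{yoon}. Lemma~\ref{l:rigid} is a dimension-free block version of the classical fact that pure second derivatives control mixed ones up to a logarithm; see \cite[Chapter V]{stein} for the smoothing technique. Rejection sampling of Gaussian tilts, and the correction of estimation noise to a Gaussian, are used in the sampling literature \cite{fors,cloud}. The proof of Lemma~\ref{l:var} starts from the argument behind Glaeser's inequality \cite{glaeser}.

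Section~\ref{s2} gives the assumptions and the tools common to all our methods. Section~\ref{s3} presents three approaches, each followed by its complexity and its analysis. The lemmas are proved in the appendix.

\begin{table}[H]
\caption{Main results. Logarithmic factors are omitted, and $\chi\le\kappa_x$.}\label{tab}
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||l||c|c||}
\hline\hline
& 1-st order calls & 0-th order calls\\ \hline\hline
Gladin et al.\ \cite{gladin} & $\sqrt{\kappa_x}+\gamma$ & $n(\sqrt{\kappa_x\kappa_y}+\gamma)$\\
\cite{wangli,podlipnova} with finite differences & $K_*$ & $nK_*$\\ \hline
Theorem \ref{th1} & $n+\sqrt{\kappa_x\kappa_y}$ & $n\sqrt{\kappa_x\kappa_y}$\\
Theorem \ref{th2} (shown for $n\ge\kappa_x$) & $n\sqrt{\kappa_y}\,\chi^{1/4}$ & $n\sqrt{\kappa_y}\,\chi^{5/12}$\\
Theorem \ref{th3} & $\sqrt{\kappa_y}\,(n\chi+\kappa_x)$ & $n\sqrt{\kappa_y}$\\ \hline
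Lower bound \cite{dorn} & unlimited & $n\min\{n,\sqrt{\kappa_y}\}$\\ \hline\hline
\end{tabular}
\end{table}

\section{Learning the Coupling}\label{s2}
Our problem is
\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\R^n}f(x,y),
\end{equation}
with a known closed convex set $\X\subseteq\R^{n_x}$. A first-order call returns $\nabla_xf(x,y)$ and a zeroth-order call returns $f(x,y)$. Only oracle calls are counted. Norms are Euclidean or operator norms, and $z=(x,y)$.

\textbf{Assumption 1.} $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$.

\textbf{Assumption 2.} $\nabla_xf$ is $L_{xx}$-Lipschitz in $x$, $\nabla_yf$ is $L_{yy}$-Lipschitz in $y$, and each of them is $L_{xy}$-Lipschitz in the other block.

We impose these on all of $\R^{n_x}\times\R^n$, although we query only points with $x\in\X$. For $\X=\R^{n_x}$ they are the assumptions of \cite{gladin}. For other sets, \cite{gladin} requires them only for $x\in\X$.

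Let $z^*$ be the saddle point. We are given the constants, a feasible starting point and a bound on its distance to $z^*$. After shifting and rescaling, the starting point is $0$, $\mu_x=\mu_y=1$ and $\|z^*\|\le1$. The smoothness constants are then $\kappa_x,\gamma,\kappa_y$. Put $L=\kappa_x+\kappa_y+\gamma$.

\begin{definition}
For $\varepsilon,\sigma\in(0,1)$, a random feasible point $\hat z$ is an $(\varepsilon,\sigma)$-solution if $\|\hat z-z^*\|\le\varepsilon$ with probability at least $1-\sigma$.
\end{definition}
The function $\max_yf(\cdot,y)$ is $(\kappa_x+\gamma^2)$-smooth, and $\nabla_xf(\hat z)$ is within $\gamma(1+\gamma)\varepsilon$ of its gradient. One projected gradient step therefore gives objective error $O(L^2\varepsilon^2)$, so our bounds also hold for the criterion of \cite{gladin}.

Let $P=n_xnL/(\varepsilon\sigma)$. The symbol $\tO$ hides powers of $\log P$, and \emph{polynomial} means bounded by a known fixed power of $P$.

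We replace $f$ by its convolution with $\N(0,\rho^2I)$, where $1/\rho$ is a sufficiently large power of $P$. This preserves both assumptions and makes $f$ infinitely differentiable. We describe the methods as if the oracle gave exact values, outer gradients and inner directional derivatives of this function, at two zeroth-order calls per directional derivative. We also treat minimization in $x$ for fixed $y$, which takes $\tO(\sqrt{\kappa_x})$ gradients, as exact. Appendix~\ref{a:errors} accounts for the errors.

\subsubsection{The bilinear part}
However large $\gamma$ is, the mixed Hessian varies little.
\begin{lemma}\label{l:rigid}
For every $z$,
\[
\|\nabla^2_{xy}f(z)-\nabla^2_{xy}f(0)\|\le\sqrt{\kappa_x\kappa_y}\,\bigl(4+2\ln(1+L^2\|z\|/\rho)\bigr).
\]
\end{lemma}

\begin{lemma}\label{l:B}
Let $R\ge1$ be polynomial. With $\tO(n)$ first-order calls one can compute a matrix $B$ and a number $\ell\le\min\{\gamma,\tO(\sqrt{\kappa_x\kappa_y})\}$ such that, with probability at least $1-\sigma/2$,
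\begin{equation}\label{condB}
\|\nabla^2_{xy}f(z)-B\|\le\ell\,(1+\|z\|/R)\qquad\text{for all }z.
\end{equation}
\end{lemma}
All our approaches begin with this computation, and we condition on \eqref{condB}. Subtracting $\la x,By\ra$ from $f$ does not affect convexity, concavity, or smoothness within a block.

\subsubsection{Catalyst}
We use the following known reduction \cite{catalyst,ljj}. A short proof is included for completeness.
\begin{lemma}\label{l:cat}
Let $\Psi$ be $1$-strongly convex--$1$-strongly concave, with polynomial smoothness constants and a saddle point of polynomial norm. Let $H\ge1$ be polynomial. To find the saddle point with inverse-polynomial accuracy, it suffices to do so for $\tO(\sqrt H)$ functions $\Psi-\frac H2\|y-v\|^2$. Their centers $v$ and saddle points have polynomial norms. The same holds with the functions $\Psi+\frac H2\|x-u\|^2$.
\end{lemma}
Since $\ell\le\gamma$, the polynomial bounds on the centers, saddle points and initial gaps below do not depend on $R$. We may therefore choose $R$ larger than all of them.

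\section{Solving Min-Max Saddle-Point Problems}\label{s3}

\subsection{Small dimension of the inner problem}
If $n$ is small compared with $\gamma$, learning $B$ reduces both oracle counts.

\begin{approach}\label{ap1}
Apply Lemma~\ref{l:cat} to $y$ with $H=\kappa_y$ and, inside it, to $x$ with $H=\kappa_x$. Solve the innermost problems by forward--backward splitting, with the explicit step taken only on $f-\la x,By\ra$.
\end{approach}

\begin{theorem}\label{th1}
Under Assumptions 1 and 2, Approach~\ref{ap1} finds an $(\varepsilon,\sigma)$-solution with $\tO(n+\sqrt{\kappa_x\kappa_y})$ first-order calls and $\tO(n\sqrt{\kappa_x\kappa_y})$ zeroth-order calls.
\end{theorem}

\subsubsection{Analysis of Approach \ref{ap1}}
There are $\tO(\sqrt{\kappa_x\kappa_y})$ innermost problems, with objectives $f+\frac{\kappa_x}2\|x-u\|^2-\frac{\kappa_y}2\|y-v\|^2$. Adding the constraints $\|x\|,\|y\|\le R$ does not move their saddle points. Pass to the variables $(\sqrt{\kappa_x}\,x,\sqrt{\kappa_y}\,y)$. By \eqref{condB}, the monotone field $F$ of $f-\la x,By\ra$ is $\Lambda$-Lipschitz on the feasible set, with $\Lambda=1+3\ell/\sqrt{\kappa_x\kappa_y}=\tO(1)$.

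The bilinear term, the quadratics and the constraints form a known $1$-strongly monotone maximal operator $M$. For $\eta=\Lambda^{-2}$, the map $z\mapsto(I+\eta M)^{-1}(z-\eta F(z))$ contracts by the factor $\sqrt{1+\eta^2\Lambda^2}/(1+\eta)=(1+\eta)^{-1/2}$. Hence $\tO(1)$ steps suffice. Each costs one gradient and $O(n)$ values. Adding the cost of Lemma~\ref{l:B} proves Theorem~\ref{th1}. \qed

\subsection{Large dimension of the inner problem}
Put $\bar\ell=\max\{4\ell,\sqrt{\kappa_y}\}$, so that $\bar\ell^2/\kappa_y=\tO(\chi)$.

\begin{approach}\label{ap2}
Apply Lemma~\ref{l:cat} to $y$ with $H=\bar\ell\sqrt{\kappa_y}$. Solve each subproblem in stages that halve the dual gap, using Algorithm~\ref{alg:run} in each stage.
\end{approach}

\begin{theorem}[main result]\label{th2}
Under Assumptions 1 and 2, with $\chi$ given by \eqref{chi}, Approach~\ref{ap2} finds an $(\varepsilon,\sigma)$-solution with
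\begin{align*}
&\tO\bigl(\sqrt{\kappa_y}\,(n+\kappa_x)\,\chi^{1/4}\bigr)&&\text{first-order calls and}\\
&\tO\bigl(\sqrt{\kappa_y}\,(n\chi^{5/12}+\kappa_x\chi^{1/4})\bigr)&&\text{zeroth-order calls.}
\end{align*}
In particular, for $n\ge\kappa_x^{5/6}$ the total is $\tO(n\kappa_x^{5/12}\kappa_y^{1/2})$.
\end{theorem}

\begin{corollary}\label{cor}
If $\kappa_x,\kappa_y\le\kappa$, then $\tO(n\kappa^{11/12})$ calls in total suffice, for all $n_x$, $n$ and $\gamma$.
\end{corollary}

\begin{remark}
The gain is in oracle calls. Our methods store $n_x\times n$ matrices and solve a known quadratic saddle-point problem at each step, so we claim no saving in arithmetic.
\end{remark}

We now describe the components and then derive the bounds.

\subsubsection{Stages}
For later use we allow any $H\in[\kappa_y,\bar\ell^2]$ and set
\[
c=\kappa_y/H\le1,\qquad g=\bar\ell/\sqrt H\ge1 .
\]
In Approach~\ref{ap2}, $c=g^{-2}$ and $g^4=\tO(\chi)$.

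Let $\Psi=f-\frac H2\|y-v\|^2$. A stage receives a point $y^0$ that maximizes $\min_{x\in\X}\Psi(x,\cdot)$ up to an error $\Delta$. It computes the minimizer $x^0$ of $\Psi(\cdot,y^0)$ on $\X$ and passes to
\[
\psi(x,y)=\Delta^{-1}\Psi\bigl(x^0+\sqrt\Delta\,x,\ y^0+\sqrt{\Delta/H}\,y\bigr).
\]
Within a stage, $\X$, $B$ and $z^*$ denote the transformed set, the matrix $B/\sqrt H$ and the saddle point of $\psi$. Let $r=\psi-\la x,By\ra$, $h(y)=\min_{x\in\X}\psi(x,y)$ and $h^*=\max h$. We take $R\ge\|(x^0,y^0)\|+3g\sqrt\Delta$ in \eqref{condB}. Then
\begin{gather}
I\preceq\nabla^2_{xx}r\preceq\kappa_xI,\qquad I\preceq-\nabla^2_{yy}r\preceq(1+c)I,\label{S1}\\
\|\nabla^2_{xy}r(x,y)\|\le\max\{g,\|y\|/3\}\quad\text{for }\|x\|\le3,\label{S2}\\
h(0)=\psi(0,0)\ge h^*-1.\label{S3}
\end{gather}
Adding $\frac12\|x^*\|^2\le\psi(x^*,0)-\psi(0,0)$ and $\frac12\|y^*\|^2\le h^*-\psi(x^*,0)$ gives $\|z^*\|^2\le2$. So $z^*$ lies in
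\[
\Z=\X_3\times\{\|y\|\le3\},\qquad\text{where }\X_3=\X\cap\{\|x\|\le3\}.
\]

A \emph{run} is a procedure that returns $\bar y$ with $\|\bar y\|\le3$ such that $h^*-h(\bar y)\le1/4$ with probability at least $1/2$. A stage performs $O(\log P)$ independent runs and keeps the output with the largest $h$. The next stage starts with $\Delta/2$. The initial gap is polynomial, and $(x^0,y^0)$ is within $\sqrt{2\Delta}$ of the saddle point of $\Psi$. Hence $\tO(1)$ stages solve a subproblem. By Lemmas~\ref{l:B} and~\ref{l:cat} and a union bound, a run with at most $N_1$ gradients and $N_0$ values yields an $(\varepsilon,\sigma)$-solution with
\begin{equation}\label{total}
\tO\bigl(n+\sqrt H(N_1+\sqrt{\kappa_x})\bigr)\text{ gradients and }\tO\bigl(\sqrt H(N_0+1)\bigr)\text{ values.}
\end{equation}

\subsubsection{Anchored descent--ascent with noise}
Let $\nu\le1/2$ be a small absolute constant, $\eta=\nu^2/(\kappa_x+g^2)$ and $F=(\nabla_xr,-\nabla_yr)$. Given $\lambda_k\ge0$, let $J_k(b)$ be the saddle point on $\Z$ of the known function
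\[
\tfrac12\|x-b_x\|^2-\tfrac12\|y-b_y\|^2+\eta\la x,By\ra-\tfrac{\eta\lambda_k}2\|y\|^2 .
\]
Consider the recursion
\begin{equation}\label{rec}
z_0=0,\qquad z_{k+1}=J_k\bigl(z_k-\eta F(z_k)+(0,e_k)\bigr).
\end{equation}

\begin{lemma}\label{l:conv}
Let $e_k$ be martingale differences with $\E\|e_k\|^2\le\nu^2\eta$, and let $\lambda_k\le\nu^2$ for $k\ge K_0$. Put $K=K_0+\lceil1/(\eta\nu^2)\rceil$ and let $\bar y$ be the average of $y_{K_0+1},\dots,y_K$. If $\nu$ is small enough, then $h^*-h(\bar y)\le1/4$ with probability at least $3/4$.
\end{lemma}

In Approach~\ref{ap2} we use
\begin{equation}\label{gauss}
e_k=\nu\sqrt{\eta/n}\;\zeta_k,\qquad\lambda_k=\eta^{-3}(1+G_0^2)(1+\eta)^{-k},
\end{equation}
where the $\zeta_k$ are independent standard Gaussian vectors and $G_0$ is a polynomial bound on $\|\nabla_y\psi(0,0)\|$. We can then take $K=\tO(1/\eta)$. Let $W_2$ denote the quadratic Wasserstein distance between the laws of two random vectors.

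\begin{lemma}\label{l:law}
Under \eqref{gauss}, for $0\le j\le k\le K$:
\begin{enumerate}
\item[(a)] $z_k$ is an $n^{-1/2}$-Lipschitz function of $(\zeta_0,\dots,\zeta_{k-1})$;
\item[(b)] $W_2(z_j,z_k)=\tO(\eta(k-j))$;
\item[(c)] $\E\psi(x_k,0)-\psi(0,0)=\tO(1)$.
\end{enumerate}
\end{lemma}
Thus the law moves by about $\eta$ per step, although the noise has size $\sqrt\eta$.

\subsubsection{Gaussian estimates from few directional derivatives}
\begin{lemma}\label{l:samp}
Let $d\in\R^n$ be accessible through queries $w\mapsto\la w,d\ra$. Let $\omega>0$, let $t\ge2$ be an integer, and put $\mathcal M=t^2(1+\|d\|^2/\omega^2)$. Without knowing $\|d\|$, and with $O(\mathcal M)$ queries in expectation, one can sample a vector whose law is within total variation distance $\mathcal Me^{-t/8}$ of $\N(d,\omega^2I)$.
\end{lemma}
We apply this with $d$ equal to the error of a prediction of $\nabla_yr(z_k)$. The quality of the prediction then determines the cost of a step, while the law of the trajectory stays the same.

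\subsubsection{A local linear predictor}
Algorithm~\ref{alg:A} estimates a Gaussian average of $\nabla^2_{xy}r(\hat x,\cdot)$. The base point $\hat x$ is chosen to be nearly stationary for the averaged function.

\begin{algorithm}[H]
\caption{Local coupling matrix}\label{alg:A}
\begin{algorithmic}[1]
\State Set $s_0=g^2/n$, $\alpha=1/(2\kappa_x+2g^4)$, $N=\lceil1/\alpha\rceil$, $M=\lceil12(n+g^2)\rceil$. Every $w_i$ below is a fresh sample from $\N(0,s_0I)$.
\State Set $u_0=0$ and $u_{i+1}=\operatorname{proj}_{\X_3}(u_i-\alpha\nabla_xr(u_i,w_i))$ for $i<N$.
\State Draw $\hat x$ uniformly from $u_0,\dots,u_{N-1}$. Write $p(w)=\nabla_xr(\hat x,w)$. Set $A=0$.
\For{$\lceil2\log_2g\rceil$ rounds}
\State $A\gets A+\frac1{Ms_0}\sum_{i=1}^M\bigl(\frac12(p(w_i)-p(-w_i))-Aw_i\bigr)w_i^\top$
\EndFor
\State \textbf{Output:} $A$.
\end{algorithmic}
\end{algorithm}

For a random vector $U$ write $\Var U=\E\|U-\E U\|^2$. Put
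\[
Q(z)=\nabla_yr(z)-A^\top x .
\]
The next lemma is the key estimate. Lipschitz continuity alone would give $g^2$ in place of $g^{2/3}$.

\begin{lemma}\label{l:var}
Let $c=g^{-2}$. Let $Z=(X,Y)\in\Z$ be an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector that is independent of Algorithm~\ref{alg:A}. Then
\[
\E_A\Var_ZQ(Z)=O\Bigl(g^{2/3}\bigl(1+\E\psi(X,0)-\psi(0,0)\bigr)\Bigr).
\]
Moreover, $\E\|A^\top\xi\|^2=O(g^2\|\xi\|^2)$ for every fixed $\xi$.
\end{lemma}

\begin{algorithm}[H]
\caption{One run of Approach~\ref{ap2}}\label{alg:run}
\begin{algorithmic}[1]
\State Compute $A$ by Algorithm~\ref{alg:A}. Set $z_0=0$, $T=\lceil g^{-2/3}/\eta\rceil$, $\omega=\nu/\sqrt{n\eta}$, and take $\lambda_k$ from \eqref{gauss}.
\For{$k=0,\dots,K-1$}
\State If $T$ divides $k$, compute the snapshot $\bar Q\gets Q(z_k)$ from $n$ partial derivatives.
\State Sample $\hat d_k$ by Lemma~\ref{l:samp}, with $d=d_k:=Q(z_k)-\bar Q$ and $t=\Theta(\log P)$.
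\State $z_{k+1}=J_k\bigl(x_k-\eta\nabla_xr(z_k),\ y_k+\eta(\bar Q+A^\top x_k+\hat d_k)\bigr)$
\EndFor
\State \textbf{Output:} the average $\bar y$ of Lemma~\ref{l:conv}.
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis of Approach \ref{ap2}}
First consider the ideal process in which, given the past, $\hat d_k$ has exactly the law $\N(d_k,\omega^2I)$. The vectors $\zeta_k=(\hat d_k-d_k)/\omega$ are then independent standard Gaussians, and they are independent of Algorithm~\ref{alg:A}. Since $\bar Q+A^\top x_k+d_k=\nabla_yr(z_k)$, the iterates obey \eqref{rec} and \eqref{gauss}. In particular, the trajectory is independent of $(\hat x,A)$.

Let $j\le k$ be the last snapshot time, so $\eta(k-j)\le g^{-2/3}$. For fixed $A$,
\[
\E\|d_k\|^2\le3\Var Q(z_k)+3\Var Q(z_j)+3\|\E Q(z_k)-\E Q(z_j)\|^2 .
\]
Now average over $A$. The first two terms are $\tO(g^{2/3})$ by Lemma~\ref{l:var} and Lemma~\ref{l:law}(a,c). For the third, $\nabla_yr$ is $(g+2)$-Lipschitz on $\Z$, and the last claim of Lemma~\ref{l:var} applies to $\xi=\E x_k-\E x_j$. By Lemma~\ref{l:law}(b), this term is
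\[
O(g^2)\,W_2(z_j,z_k)^2=\tO(g^2g^{-4/3})=\tO(g^{2/3}).
\]

A query to $d_k$ costs one directional derivative. The expected number of values used by the sampler is therefore
\[
\sum_{k<K}\tO\bigl(1+n\eta\,\E\|d_k\|^2\bigr)=\tO(1/\eta+ng^{2/3}).
\]
The $\tO(g^{2/3})$ snapshots cost $\tO(ng^{2/3})$ values. The number of gradients is $\tO(N+M+K)$. Since $g^4=\tO(\kappa_x)$, we obtain
\[
N_1=\tO(n+\kappa_x),\qquad N_0=\tO(ng^{2/3}+\kappa_x).
\]

By Lemma~\ref{l:samp} and the same sum, for a suitable $t=\Theta(\log P)$ the actual and ideal processes can be coupled, step by step, to agree with probability $0.99$. We stop the run and return $0$ if it exceeds $100$ times the bound on its expected cost. By Lemma~\ref{l:conv} and Markov's inequality, it succeeds with probability at least $0.73$. Substituting $\sqrt H=g\sqrt{\kappa_y}$ and $g=\tO(\chi^{1/4})$ in \eqref{total} proves Theorem~\ref{th2}. \qed

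Corollary~\ref{cor} follows at once if $n\ge\kappa^{5/6}$. Otherwise, maximize $\min_{x\in\X}f(x,\cdot)$ over the unit ball by Vaidya's method. With $\delta$-subgradients it reaches error $2\delta$ in $O(n\log(P/\delta))$ steps \cite[Theorem 2]{gladin}. A step needs one minimization in $x$ and $O(n)$ values, and one more minimization recovers $x^*$. The total is $\tO(n\sqrt\kappa+n^2)=\tO(n\kappa^{5/6})$. \qed

\subsection{Expensive zeroth-order oracle}
If values are the scarce resource, outer gradients can estimate the whole dependence of $\nabla_yf$ on $x$.

\begin{approach}\label{ap3}
Apply Lemma~\ref{l:cat} to $y$ with $H=\kappa_y$ and use stages as above. In each run, perform \eqref{rec} with $\lambda_k=0$, estimating $\nabla_yr(z_k)$ through \eqref{split}.
\end{approach}

\begin{theorem}\label{th3}
Under Assumptions 1 and 2, Approach~\ref{ap3} finds an $(\varepsilon,\sigma)$-solution with $\tO(\sqrt{\kappa_y}\,(n\chi+\kappa_x))$ first-order calls and $\tO(n\sqrt{\kappa_y})$ zeroth-order calls.
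\end{theorem}

\begin{remark}
Let $\varphi$ be $\kappa_y$-smooth and $1$-strongly convex on $\R^n$, with a minimizer in the unit ball. Minimizing every such $\varphi$ to accuracy $1/32$ with probability $2/3$ takes $\Omega(n\min\{n,\sqrt{\kappa_y}\})$ values \cite[Corollary 2.4]{dorn}. As noted there, outer gradients of $\frac12\|x\|^2-\varphi(y)$ carry no information. So the number of values in Theorem~\ref{th3} is optimal up to logarithms for $n\ge\sqrt{\kappa_y}$, $\varepsilon\le1/(4\sqrt{\kappa_y})$ and $\sigma\le1/3$.
\end{remark}

\subsubsection{Analysis of Approach \ref{ap3}}
Here $c=1$, $g^2=\tO(\chi)$ and $K=O(1/\eta)$. For $z\in\Z$ write
\begin{equation}\label{split}
\nabla_yr(z)=\nabla_yr(0,0)+\underbrace{\nabla_yr(0,y)-\nabla_yr(0,0)}_{d'}+\underbrace{\nabla_yr(x,y)-\nabla_yr(0,y)}_{d''}.
\end{equation}
The first term is computed once. Let $\zeta$ be standard Gaussian. Since $\|d'\|\le6$, the estimate $\la\zeta,d'\ra\zeta$ of $d'$ is unbiased with second moment $O(n)$. It costs two values.

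To estimate $d''$, draw $\theta$ uniformly from $[0,1]$, set $\tau=\sqrt\rho$, and use $\varphi(\zeta)\zeta$, where
\[
\varphi(\zeta)=\frac1{2\tau}\la\nabla_xr(\theta x,y+\tau\zeta)-\nabla_xr(\theta x,y-\tau\zeta),\,x\ra .
\]
This costs two gradients and no values. Integration in $\theta$ and Gaussian integration by parts show that its mean is $\E[\nabla_yr(x,y+\tau\zeta)-\nabla_yr(0,y+\tau\zeta)]$. The bias is at most $\tau\sqrt n$ and is covered by Appendix~\ref{a:errors}. The function $\varphi$ is odd, and $\E\|\nabla\varphi\|^2=O(g^2)$ by \eqref{S2}. So the second moment is $O(ng^2)$, by the Gaussian inequalities \eqref{G1} and \eqref{G3}.

Adding a Poisson($m$) number of independent copies of an estimate and dividing by $m$ preserves the mean. The variance becomes the second moment divided by $m$, also when $m<1$. Take $m=Cn\eta/\nu^2$ for $d'$ and $m=Cng^2\eta/\nu^2$ for $d''$, with a large constant $C$. The noise $e_k$, which is $\eta$ times the centered estimation error, then satisfies Lemma~\ref{l:conv}. In expectation a run uses $O(n)$ values and $O(ng^2+\kappa_x)$ gradients. We truncate it as before, and \eqref{total} proves Theorem~\ref{th3}. \qed

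\appendix
\section{Proofs for Section \ref{s2}}

\subsubsection{Proof of Lemma \ref{l:rigid}}
Let $\ell_0=\sqrt{\kappa_x\kappa_y}$. Fix unit vectors $u,v$ and put $\beta(z)=\la u,\nabla^2_{xy}f(z)v\ra$. For independent standard normal $\xi_1,\xi_2$, define
\[
\beta_t(z)=\E\beta(z+tw),\qquad w=(\xi_1u/\sqrt{\kappa_x},\ \xi_2v/\sqrt{\kappa_y}).
\]
We need three estimates.

First, $\beta$ is the convolution of $\N(0,\rho^2I)$ with a function bounded by $L$. So it is $L/\rho$-Lipschitz, and $|\beta_t-\beta|\le\sqrt2\,tL/\rho$.

Second, let $\phi(a,b)=f(x+au/\sqrt{\kappa_x},y+bv/\sqrt{\kappa_y})$. Then $\phi_{aa}\in[0,1]$ and $\phi_{bb}\in[-1,0]$. The heat equation and two integrations by parts give
\[
\partial_t\beta_t(z)=\ell_0t\,\E\bigl[\partial_a\partial_b(\phi_{aa}+\phi_{bb})(t\xi)\bigr]=\frac{\ell_0}t\,\E\bigl[\xi_1\xi_2(\phi_{aa}+\phi_{bb})(t\xi)\bigr].
\]
Hence $|\partial_t\beta_t|\le\ell_0/t$.

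Third, integration by parts in $\xi_2$ gives $\beta_t(z)=t^{-1}\sqrt{\kappa_y}\,\E[\xi_2\la u,\nabla_xf(z+tw)\ra]$. So $\beta_t$ is $\ell_0\sqrt{\kappa_x}/t$-Lipschitz in $x$. Symmetrically, it is $\ell_0\sqrt{\kappa_y}/t$-Lipschitz in $y$. Thus $|\beta_t(z)-\beta_t(0)|\le\ell_0\sqrt L\|z\|/t$.

Use the first estimate at $t_0=\rho/L$, the third at $t_1=t_0+\sqrt L\|z\|$, and the second in between. We get $|\beta(z)-\beta(0)|\le2\sqrt2+2\ell_0\ln(t_1/t_0)+\ell_0$, which implies the claim. \qed

\subsubsection{Proof of Lemma \ref{l:B}}
Let $B_0=\nabla^2_{xy}f(0)$, and let $\ell_1$ be the bound of Lemma~\ref{l:rigid} at $\|z\|=R$. The map
\[
e(w)=\tfrac12\bigl(\nabla_xf(0,w)-\nabla_xf(0,-w)\bigr)-B_0w
\]
is odd and $\ell_1$-Lipschitz on the unit ball. For $w$ uniform on the unit sphere, $\|e(w)\|\le\ell_1$. The Poincar\'e inequality on the sphere gives $\E\,e(w)e(w)^\top\preceq(2\ell_1^2/n)I$; for $n=1$ this is trivial.

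Draw $m=\lceil8n\ln(2(n+n_x)/\sigma)\rceil$ such points. Let $W$ and $E$ have columns $w_i$ and $e(w_i)$. We observe $B_0W+E$ and take the least-squares estimate $B=(B_0W+E)W^+$.

The matrix Chernoff bounds \cite[Theorem 1.1]{tropp} imply the following for a sum $S$ of independent positive semidefinite $d\times d$ matrices of norm at most $1$. If $\E S=\mu I$, then $\lambda_{\min}(S)\ge\mu/2$ except with probability $de^{-\mu/8}$. If $\E S\preceq\mu I$, then $\lambda_{\max}(S)\le6\mu$ except with probability $d2^{-6\mu}$. So, with probability at least $1-\sigma/2$,
\[
WW^\top\succeq\frac m{2n}I,\qquad\|E\|^2\le\frac{12m}n\ell_1^2,\qquad\text{and hence}\quad\|B-B_0\|\le\sqrt{24}\,\ell_1 .
\]
Lemma~\ref{l:rigid} also gives $\|\nabla^2_{xy}f(z)-B_0\|\le\ell_1(1+\|z\|/R)$. Thus \eqref{condB} holds with $\ell=6\ell_1$. If $6\ell_1>\gamma$, take $B=0$ and $\ell=\gamma$ instead. \qed

\subsubsection{Proof of Lemma \ref{l:cat}}
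Let $z(v)$ be the saddle point of $\Psi-\frac H2\|y-v\|^2$ and let $-\phi(v)$ be its value. Then $\phi$ is the Moreau envelope of a $1$-strongly convex function. It is $H$-smooth and $\frac12$-strongly convex, its minimizer is $y^*$, and $\nabla\phi(v)=H(v-y(v))$. By strong monotonicity $z(\cdot)$ is $H$-Lipschitz, and $z(y^*)=z^*$.

With $\theta=(2H)^{-1/2}$, Nesterov's step
\[
v=\frac{a+\theta b}{1+\theta},\qquad a^+=v-\frac{\nabla\phi(v)}H,\qquad b^+=(1-\theta)b+\theta\bigl(v-2\nabla\phi(v)\bigr)
\]
multiplies $\mathcal E=\phi(a)-\phi(y^*)+\frac14\|b-y^*\|^2$ by at most $1-\theta$ \cite{wrj}. The function $\sqrt{\phi-\phi(y^*)}$ is $\sqrt{H/2}$-Lipschitz. So an error $\delta$ in $y(v)$ increases $\sqrt{\mathcal E}$ by at most $2H\delta$, and
\[
\sqrt{\mathcal E_k}\le(1-\theta)^{k/2}\sqrt{\mathcal E_0}+4H\delta/\theta .
\]
Start at $a=b=0$ and, after $\tO(\sqrt H)$ steps, output an approximation of $z(b)$. The display gives both the accuracy and the bounds on the norms. The proof for $x$ is the same, with the indicator of $\X$ included under the envelope. \qed

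\section{Proofs for Section \ref{s3}}
Let $\zeta$ be a standard Gaussian vector. For a smooth scalar or vector function $\varphi$ with derivatives of polynomial growth, write $\varphi_s(w)=\E\varphi(w+\sqrt s\zeta)$. For functions of $(x,w)$ this smoothing acts on $w$. We use four standard facts:
\begin{align}
\Var\varphi(\zeta)&\le\E\|\nabla\varphi(\zeta)\|_F^2,\label{G1}\\
\|\nabla\varphi_s(w)\|_F^2&\le s^{-1}\E\|\varphi(w+\sqrt s\zeta)\|^2,\label{G2}\\
\E[\varphi(\zeta)^2\|\zeta\|^2]&\le2n\,\E\varphi(\zeta)^2+4\,\E\|\nabla\varphi(\zeta)\|^2\qquad(\zeta\in\R^n),\label{G3}\\
\Var\varphi(\sqrt{s_0}\zeta)&=\int_0^{s_0}\E\|\nabla\varphi_s(\sqrt{s_0-s}\,\zeta)\|^2ds.\label{G4}
\end{align}
Here \eqref{G1} is the Poincar\'e inequality, \eqref{G2} is Bessel's inequality for the coordinates of $\zeta$, and \eqref{G4} is the It\^o isometry. Inequality \eqref{G3} follows from $\E\varphi^2\|\zeta\|^2=n\E\varphi^2+2\E\varphi\la\nabla\varphi,\zeta\ra$ and Young's inequality.

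Let $Sz=(By,-B^\top x)$, a skew-symmetric map. The point $z=J_k(b)$ is characterized by
\begin{equation}\label{VI}
\la z-b+\eta Sz+\eta\lambda_k(0,y),\,z-u\ra\le0\qquad\text{for all }u\in\Z.
\end{equation}
In particular, $J_k$ is nonexpansive.

\subsubsection{Proof of Lemma \ref{l:conv}}
Let $d=z_{k+1}-z_k$ and $u\in\Z$. By \eqref{S2}, and then by convexity and smoothness in $x$,
\begin{align*}
\la\nabla_xr(z_k),x_{k+1}-u_x\ra&\ge\la\nabla_xr(x_k,y_{k+1}),x_{k+1}-u_x\ra-6g\|d_y\|\\
&\ge r(z_{k+1})-r(u_x,y_{k+1})-\tfrac{\kappa_x}2\|d_x\|^2-6g\|d_y\|.
\end{align*}
Adding the analogous inequality for $y$ gives
\[
\la F(z_k),z_{k+1}-u\ra\ge r(x_{k+1},u_y)-r(u_x,y_{k+1})-\kappa_x\|d\|^2-9g\|d\|.
\]
Also $\la Sz_{k+1},z_{k+1}-u\ra=\la x_{k+1},Bu_y\ra-\la u_x,By_{k+1}\ra$. Since $\eta\kappa_x\le1/4$,
\[
\eta\kappa_x\|d\|^2+(9\eta g+\|e_k\|)\|d\|-\tfrac12\|d\|^2\le2\|e_k\|^2+162\eta^2g^2 .
\]
Substituting these three relations in \eqref{VI} yields
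\begin{multline}\label{step}
\eta\bigl[\psi(x_{k+1},u_y)-\psi(u_x,y_{k+1})+\lambda_k\la y_{k+1},y_{k+1}-u_y\ra\bigr]\\
\le\tfrac12\|z_k-u\|^2-\tfrac12\|z_{k+1}-u\|^2+\la e_k,y_k-u_y\ra+2\|e_k\|^2+162\eta^2g^2 .
\end{multline}

Sum over the last $K_1=K-K_0$ steps, maximize over $u$ and take expectations. The terms $\la e_k,y_k-u_y\ra$ contribute at most $3\E\|\sum e_k\|\le3\nu\sqrt{\eta K_1}$. By Jensen's inequality, the average $\bar z$ satisfies
\[
\E\max_{u\in\Z}\bigl[\psi(\bar x,u_y)-\psi(u_x,\bar y)\bigr]=O\Bigl(\frac1{\eta K_1}+\frac\nu{\sqrt{\eta K_1}}+\nu^2+\eta g^2\Bigr)=O(\nu^2).
\]
For small $\nu$, this nonnegative maximum is at most $1/4$ with probability at least $3/4$. On that event let $x'$ minimize $\psi(\cdot,\bar y)$ on $\X_3$. Since $\psi(x^*,\bar y)\le h^*\le\psi(\bar x,y^*)$,
\[
\tfrac12\|x'-x^*\|^2\le h^*-\psi(x',\bar y)\le\tfrac14 .
\]
So $\|x'\|<3$. Hence $x'$ is also the minimizer on $\X$, and $h^*-h(\bar y)\le1/4$. \qed

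\subsubsection{Proof of Lemma \ref{l:law}}
(a) On $\Z$, the Jacobian of $F$ is the sum of a symmetric matrix $\Sigma$ with $I\preceq\Sigma\preceq2\kappa_xI$ and a skew matrix of norm at most $g$. Therefore
\[
\|(I-\eta\nabla F)d\|^2\le\|d\|^2-\bigl(2\eta-2\eta^2(2\kappa_x+g^2)\bigr)\la\Sigma d,d\ra\le(1-\eta)\|d\|^2 .
\]
Changing each $\zeta_i$ by $\delta_i$ thus changes $z_k$ by at most $\nu\sqrt{\eta/n}\sum_{i<k}(1-\eta)^{(k-1-i)/2}\|\delta_i\|$. The Cauchy--Schwarz inequality gives (a).

(b) Let $\Gamma_k=\E\psi(x_k,0)-\psi(0,0)\ge0$. Take $u=(x^*,0)$ in \eqref{step}. By \eqref{S3}, $\psi(x^*,y_{k+1})\le h^*\le\psi(0,0)+1$, so
\begin{equation}\label{energy}
\eta\Gamma_{k+1}+\eta\lambda_k\E\|y_{k+1}\|^2\le\tfrac12\E\|z_k-u\|^2-\tfrac12\E\|z_{k+1}-u\|^2+O(\eta).
\end{equation}
Summing gives $\sum_{k<K}\eta\lambda_k\E\|y_{k+1}\|^2=\tO(1)$.

The first step is short. Indeed, let $b=-\eta F(0)+(0,e_0)$. Since $0$ minimizes $\psi(\cdot,0)$ on $\X$, we have $\la b_x,x_1\ra\le0$. So \eqref{VI} with $u=0$ gives $\|z_1\|^2+\eta\lambda_0\|y_1\|^2\le\la b_y,y_1\ra$. Hence $\E\|z_1\|^2\le\E\|b_y\|^2/(4\eta\lambda_0)\le\eta^2$.

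We now couple the process with its shift in time. Let $z'_0$ be an independent copy of $z_1$, and let $z'_{k+1}=J_{k+1}(z'_k-\eta F(z'_k)+(0,e_k))$, with the same $e_k$ as in \eqref{rec}. Then $z'_k$ has the law of $z_{k+1}$. Put $d=z_{k+1}-z'_{k+1}$. Adding the two instances of \eqref{VI}, and using that $I-\eta F$ is nonexpansive on $\Z$, gives
\[
\|d\|^2+\eta\la\lambda_ky_{k+1}-\lambda_{k+1}y'_{k+1},d_y\ra\le\|z_k-z'_k\|\,\|d\|.
\]
The inner product equals $\lambda_{k+1}\la d_y+\eta y_{k+1},d_y\ra\ge-\frac14\eta^2\lambda_k\|y_{k+1}\|^2$. Thus
\[
\|z_{k+1}-z'_{k+1}\|^2\le\|z_k-z'_k\|^2+\tfrac12\eta^3\lambda_k\|y_{k+1}\|^2 .
\]
Summing gives $W_2(z_k,z_{k+1})^2=\tO(\eta^2)$. The triangle inequality gives (b).

(c) The function $\|\cdot-u\|^2$ is $O(1)$-Lipschitz on $\Z$. By (b), the right side of \eqref{energy} is $\tO(\eta)$. \qed

\subsubsection{Proof of Lemma \ref{l:samp}}
Query $t$ standard Gaussian vectors $w_i$ and set $m=1+\lceil t\max_i\la w_i,d\ra^2/\omega^2\rceil$. Then $\E m\le2+t^2\|d\|^2/\omega^2$. Except with probability $0.7^t\le e^{-t/8}$, the vector $\mu=d/(\omega\sqrt m)$ satisfies $\|\mu\|^2\le1/t$.

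Next draw fresh standard Gaussian vectors $w$ and accept each with probability $\min\{1,e^{\la w,\mu\ra-1}\}$, until $m$ are accepted. A trial costs one query and succeeds with probability at least $1/(2e)$. Return $\omega/\sqrt m$ times the sum of the accepted vectors.

The density of an accepted vector with respect to $\N(\mu,I)$ is proportional to $\min\{1,e^{1-\la w,\mu\ra}\}$. If $\|\mu\|^2\le1/t$, this factor equals $1$ outside a set of $\N(\mu,I)$-measure at most $e^{-t/8}$. So each accepted vector is within $e^{-t/8}$ of $\N(\mu,I)$ in total variation. For exact samples from $\N(\mu,I)$, the output would have law $\N(d,\omega^2I)$ for every $m$. The total error is at most $(1+\E m)e^{-t/8}\le\mathcal Me^{-t/8}$. \qed

\subsubsection{Proof of Lemma \ref{l:var}}
Given $\hat x$, define
\[
a(x,w)=r(x,w)-r(\hat x,w),\qquad D(x,w)=a(x,w)-\la p(w),x-\hat x\ra .
\]
By \eqref{S1}, $\|\nabla_w^2a\|\le c$. By convexity in $x$, $D\ge0$. Put $\bar D=\E_XD_{s_0}(X,0)$, $\bar A=\nabla p_{s_0}(0)$ and $\Gamma=\E\psi(X,0)-\psi(0,0)$.

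\emph{Step 1: $\E_{\hat x}\bar D\le\Gamma+O(1)$.}
Let $\phi(x)=r_{s_0}(x,0)$. By \eqref{S1}, the function $\phi-\psi(\cdot,0)$ takes values in an interval of length $cns_0/2=1/2$. Hence $\phi(0)-\min_\X\phi\le1/2$ and $\E_X\phi(X)-\phi(\hat x)\le\Gamma+1/2$.

Line 2 of Algorithm~\ref{alg:A} is stochastic gradient descent on $\phi$. By \eqref{S2}, its noise $\epsilon_i$ satisfies $\E\|\epsilon_i\|^2\le\E(g+\|w_i\|)^2\|w_i\|^2=O(g^4)$. For $u\in\X_3$, the projection inequality, the smoothness of $\phi$ and $\alpha\le1/(2\kappa_x)$ give
\[
\la\nabla\phi(u_i)+\epsilon_i,u_i-u\ra\le\frac{\|u_i-u\|^2-\|u_{i+1}-u\|^2}{2\alpha}+\phi(u_i)-\phi(u_{i+1})+\alpha\|\epsilon_i\|^2 .
\]
Averaging with $u=\E X$ yields $\E\la\nabla\phi(\hat x),\hat x-\E X\ra\le O(1)$. The claim follows, because $\bar D=\E_X\phi(X)-\phi(\hat x)+\la\nabla\phi(\hat x),\hat x-\E X\ra$.

From now on $\hat x$ is fixed.

\emph{Step 2: nonnegativity of $D$ bounds the variance of its gradient.}
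Fix $w$ and $0<s\le s_0$, and put $G=g+\|w\|$. We show that $V=V_s(w):=\Var_X\nabla_wD_s(X,w)$ satisfies
\begin{equation}\label{key}
V_s(w)=O\Bigl(g^{2/3}(s_0/s)^{1/3}\bigl(\E_XD_s(X,w)+(G/g)^4\bigr)\Bigr).
\end{equation}
By \eqref{S2} and $ns\le g^2$,
\begin{equation}\label{local}
\E\|\nabla^2_{xy}r(x,w+v+\sqrt s\zeta)\|^2=O(G^2)\quad\text{whenever }\|x\|\le3,\ \|v\|=O(G).
\end{equation}
So $U(x)=\nabla_wD_s(x,w)-\E_X\nabla_wD_s(X,w)$ is $O(G)$-Lipschitz and $O(G)$-bounded for $\|x\|\le3$. For $\theta\in(0,1]$ let $W=-\theta U(X)$. Then $\E W=0$, $\E\|W\|^2=\theta^2V$ and $\|W\|=O(G)$. By \eqref{G1} and the assumption on $X$, every smooth map $\varphi$ satisfies
\begin{equation}\label{poinW}
\Var\varphi(W)\le O(\theta^2G^2/n)\,\E\|\nabla\varphi(W)\|_F^2 .
\end{equation}

Let $q(v)=p_s(w+v)-p_s(w)-\nabla p_s(w)v$. Taylor's formula for $a_s$ gives
\[
0\le D_s(X,w+W)\le D_s(X,w)+\la\nabla_wD_s(X,w),W\ra+\tfrac c2\|W\|^2-\la q(W),X-\hat x\ra .
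\]
The second term on the right has expectation $-\theta V$. Since $c\theta\le1$ and $\|X-\hat x\|\le6$,
\begin{equation}\label{glaeser}
\tfrac12\theta V\le\E_XD_s(X,w)+6\bigl(\E\|q(W)\|^2\bigr)^{1/2}.
\end{equation}

We bound the variance and the mean of $q(W)$ separately. Apply \eqref{G2} to $p(\cdot+v)-p(\cdot)$ and use \eqref{local}. This gives $\|\nabla q(v)\|_F^2=O(G^2\|v\|^2/s)$ for $\|v\|=O(G)$. By \eqref{poinW},
\[
\Var q(W)=O\bigl(\theta^4G^4V/(ns)\bigr).
\]
For a unit vector $u$ let $q^u=\la u,q\ra$. Applying \eqref{G2} to $\nabla\la u,p\ra$ gives $\|\nabla^2q^u(v)\|_F^2=O(G^2/s)$. By \eqref{poinW}, $\Var\nabla q^u(tW)=O(\theta^2G^4/(ns))$ for $t\in[0,1]$. As $W$ is centered,
\[
\E q^u(W)=\int_0^1\E\la\nabla q^u(tW)-\E\nabla q^u(tW),W\ra\,dt=O\bigl(\theta^2G^2\sqrt{V/(ns)}\bigr).
\]
Together, $\E\|q(W)\|^2=O(\theta^4G^4V/(ns))$. Insert this in \eqref{glaeser} and use Young's inequality:
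\[
V\le\frac4\theta\,\E_XD_s(X,w)+O\Bigl(\frac{\theta^2G^4}{ns}\Bigr).
\]
Since $ns=g^2s/s_0$, the choice $\theta=g^{-2/3}(s/s_0)^{1/3}$ proves \eqref{key}.

\emph{Step 3: the nonlinear part of $p$.}
For $\xi\in\R^{n_x}$ and $w\sim\N(0,s_0I)$ let
\[
\mathcal V(\xi)=s_0^{-1}\Var_w\la p(w)-\bar Aw,\xi\ra .
\]
By \eqref{G1} and \eqref{S2}, $\mathcal V(\xi)=O(g^2\|\xi\|^2)$. It is much smaller along the fluctuations of $X$. Indeed, with $w_s\sim\N(0,(s_0-s)I)$, identity \eqref{G4} gives
\[
\E_X\mathcal V(X-\E X)=\frac1{s_0}\int_0^{s_0}\E_{w_s}\Var_X\bigl[(\nabla p_s(w_s)-\bar A)^\top X\bigr]ds .
\]
By the definition of $D$,
\begin{multline*}
(\nabla p_s(w)-\bar A)^\top(x-\hat x)=\nabla_wD_{s_0}(x,0)-\nabla_wD_s(x,w)\\
+\bigl[\nabla_wa_s(x,w)-\nabla_wa_{s_0}(x,0)\bigr],
\end{multline*}
and the bracket has norm at most $c(\|w\|+g)$. So the integrand is at most $3V_{s_0}(0)+3\E V_s(w_s)+O(1)$. Now apply \eqref{key}. We have $\E D_s(X,w_s)=\bar D$ and $\E(g+\|w_s\|)^4=O(g^4)$, and $(s_0/s)^{1/3}$ has mean $3/2$ on $[0,s_0]$. Therefore
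\begin{equation}\label{nonlin}
\E_X\mathcal V(X-\E X)=O\bigl(g^{2/3}(1+\bar D)\bigr).
\end{equation}

\emph{Step 4: the regression error.}
Fix $\xi$. Let $A_j$ be the matrix after $j$ rounds and $\delta_j=\|(A_j-\bar A)^\top\xi\|^2$. Condition on $A_j$ and put $\varphi(w)=\la\frac12(p(w)-p(-w))-A_jw,\xi\ra$. Integration by parts gives
\[
s_0^{-1}\E[\varphi(w)w]=\E\nabla\varphi(w)=(\bar A-A_j)^\top\xi .
\]
So $A_{j+1}^\top\xi$ has mean $\bar A^\top\xi$. Splitting off the linear part of $\varphi$, which is orthogonal to the rest, gives $\E\varphi^2\le s_0(\delta_j+\mathcal V(\xi))$ and $\E\|\nabla\varphi\|^2\le\delta_j+O(g^2\|\xi\|^2)$. By \eqref{G3},
\[
\E\delta_{j+1}\le\frac{2n(\delta_j+\mathcal V(\xi))+4\delta_j+O(g^2\|\xi\|^2)}M\le\frac{\delta_j}2+O\bigl(\mathcal V(\xi)+\|\xi\|^2\bigr).
\]
Since $\|\bar A\|=O(g)$, we have $\delta_0=O(g^2\|\xi\|^2)$, and the final matrix satisfies
\begin{equation}\label{regr}
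\E\|(A-\bar A)^\top\xi\|^2=O\bigl(\mathcal V(\xi)+\|\xi\|^2\bigr).
\end{equation}
This gives the second claim of the lemma.

\emph{Step 5: conclusion.}
Up to the constant vector $\nabla_yr(\hat x,0)$, the vector $Q(z)$ equals
\[
\nabla_wD_{s_0}(x,0)-(A-\bar A)^\top x+\bigl[\nabla_yr(x,y)-\nabla_yr(x,0)\bigr]+\bigl[\nabla_wa(x,0)-\nabla_wa_{s_0}(x,0)\bigr].
\]
On $\Z$ the brackets have norms at most $6$ and $cg\le1$. The variance of the first term is bounded by \eqref{key}. That of the second is bounded by \eqref{regr} with $\xi=X-\E X$, which is independent of $A$, and by \eqref{nonlin}. Thus, given $\hat x$, $\E_A\Var_ZQ(Z)=O(g^{2/3}(1+\bar D))$. Step 1 completes the proof. \qed

\section{Smoothing and Finite-Difference Errors}\label{a:errors}
Call a quantity \emph{negligible} if its root mean square is at most $\sqrt\rho\,P^{O(1)}$, with an exponent independent of $\rho$. Since $\ell\le\gamma$, all radii, run lengths and inverse target accuracies above are bounded by powers of $P$ that do not depend on $\rho$. We choose $\rho$ last. It therefore suffices to check that each idealization has a negligible effect.

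\emph{The oracle.} Smoothing changes values and gradients by at most $\rho P^{O(1)}$. By strong monotonicity, the same holds for the saddle point. A forward difference of the original function with step $\rho$ gives a derivative of the smoothed one, in a unit direction, with an error of the same order.

\emph{Section~\ref{s2} and Approach~\ref{ap1}.} Errors of size $\delta$ in the observations change $B$ by at most $\delta\sqrt{2n}$, which the constant $6$ in $\ell=6\ell_1$ absorbs. Lemma~\ref{l:cat} allows errors, and the iteration of Approach~\ref{ap1} is a contraction.

\emph{Minimization in $x$.} With $y$ frozen, the same two procedures find the minimizer up to a negligible distance with $\tO(\sqrt{\kappa_x})$ gradients. One more projected gradient step gives the exact minimizer on $\X$ of $\psi(\cdot,y)+\la e,\cdot\ra$ for a negligible vector $e$. So $h$ is evaluated with negligible error. At the start of a stage we replace $\psi$ by $\psi+\la e,x\ra$, which makes the equality in \eqref{S3} exact, and we count the change as an oracle error. The dual gaps involved change negligibly. This is absorbed by the margin between the gap $\Delta/4$ achieved and the gap $\Delta/2$ required.

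\emph{Approach~\ref{ap2}.} With the same random draws, $\hat x$ and $A$ change negligibly. Indeed, the steps in line 2 of Algorithm~\ref{alg:A} are nonexpansive. A regression round multiplies an earlier error by $I-(Ms_0)^{-1}\sum_iw_iw_i^\top$, which reduces its mean square by the factor $(n+1)/M$.

In Lemma~\ref{l:samp}, the summand $1$ in $m$ absorbs the query errors except with negligible probability, and the acceptance probabilities change negligibly. So the output is still close in total variation to the Gaussian centered at the exact $d_k$ of the computed iterate and the stored snapshot. After the coupling, the computed iterates obey \eqref{rec} with exact Gaussian noise and negligible errors in $\nabla_xr$. The recursion is nonexpansive. Hence the iterates and the vectors $d_k$ differ negligibly from the ideal ones, and the bounds on cost and success remain valid.

\emph{Approach~\ref{ap3}.} With $\tau=\sqrt\rho$, both the bias and the oracle errors divided by $\tau$ are negligible. Since $\Z$ is bounded, they and the errors in $\nabla_xr$ add only a negligible term to the expectation of the summed inequality \eqref{step}.

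\end{document}
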